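# On the topology of parameter sets satisfying a size × curvature condition for nonlinear least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chavent (1988) attached a number γ to a mapping φ, a parameter set C and a choice of parametrised paths in C. If γ > 0, the least-squares residual has at most one local minimum below the level γ. Convexity of C is not required, and we ask whether C may have holes. We show that every finite connected complex has the homotopy type of a compact smooth domain on which γ > 0 for a suitable φ and suitable paths. In dimensions two and three, every compact connected smooth domain occurs. On the other hand, a compact C must be simply connected if the image paths are run at constant speed, or if the condition holds uniformly along all minimum-length image paths, with any time laws. Thus each of the two natural normalisations of the paths imposes a topological restriction that the condition itself does not.

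## 1. Introduction

We are given

- a compact subset $C$ of a normed space,
- a $C^2$ mapping $\phi$ of $C$ into a real Hilbert space $F$,
- a datum $z\in F$,

and we wish to minimise $J(x)=\|\phi(x)-z\|$ over $C$.

By a *path* we mean a $C^2$ mapping $c:[t_0,t_1]\to F$ whose velocity never vanishes. Its parametrisation is called its *time law*. Define $g$ and $\gamma(c)$ by

$$-g''=\|c''\|,\qquad g(t_0)=g(t_1)=0,\qquad \gamma(c)=\inf_t\left(\frac{\|c'(t)\|^2}{\|c''(t)\|}-g(t)\right),\tag{1.1}$$

the quotient being $+\infty$ where $c''=0$. A *strategy* joins any two distinct points $x,y$ of $C$ by a $C^2$ curve $p_{xy}$ in $C$ such that $\phi\circ p_{xy}$ is a path. Chavent (1988, proposition 3) proved that if

$$\gamma=\inf_{x\ne y}\gamma(\phi\circ p_{xy})>0,\tag{1.2}$$

then $J$ has at most one local minimum of value less than $\gamma$. Our question is:

*Which topological types of parameter set are compatible with (1.2)?*

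Holes appear as soon as a parameter is an angle, or a region of parameter space is forbidden. The conclusion drawn from (1.2) does not exclude them. The hypothesis, however, is meant to keep $\phi(C)$ small compared with its radii of curvature, and one might expect it to prevent $\phi(C)$ from closing up.

**Example.** Recover an amplitude $a\in[r,1]$, where $0<r\le1$, and a phase $\vartheta\in\mathbb R/2\pi\mathbb Z$ from a measurement of

$$\phi(a,\vartheta)=(a\cos\vartheta,\ a\sin\vartheta).\tag{1.3}$$

If the amplitude is known ($r=1$), no strategy satisfies (1.2). If $r$ is small, some strategy does, although the parameter set is larger and still has a hole.

We prove the following. A *domain* means a compact connected $n$-dimensional submanifold of $\mathbb R^n$, with smooth boundary unless corners are mentioned.

**(A)** Every finite connected complex is homotopy equivalent to a domain $C\subset\mathbb R^n$, for some $n$, on which (1.2) holds for some smooth embedding $\phi:C\to\mathbb R^n$ and some strategy. For $n=2,3$, every domain admits such an embedding and strategy (proposition 5).

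**(B)** If (1.2) holds with image paths of constant speed, whatever their shape, then $C$ is simply connected (proposition 7).

**(C)** If (1.2) holds, and all minimum-length curves of $\phi(C)$ have time laws for which $\gamma(c)$ is bounded below by a positive constant, then $C$ is simply connected (proposition 9).

Chavent (1988, §5) adopts arclength as the time law and proposes minimum-length image paths as the best geometry. By (A)–(C), neither choice can be imposed in (1.2) without loss. His conjecture that minimum length is best *among arclength strategies* is a separate matter, which we do not discuss.

We end this introduction with earlier work. Condition (1.2) implies that $\phi(C)$ has positive reach in the sense of Federer (1959). Every compact smooth submanifold has positive reach, so this does not answer our question. The later size × curvature conditions of Chavent (1991, 2009) are designed to exclude parasitic minima at all levels.

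The closest result we know is that of Gromov (1999, §1.14): a compact Euclidean set whose intrinsic distances are at most $\lambda<\pi/2$ times its Euclidean distances is simply connected. See also Baader, Studer and Züst (2019), who approach $\pi/2$ with surfaces built from thin tubes. Statement (B) is not a direct consequence, since constant-speed paths with $\gamma(c)>0$ can have a length-to-chord ratio greater than $\pi/2$ (§5.1). For (C) we borrow Gromov's use of a shortest non-contractible loop.

## 2. What does γ > 0 say about the image set?

Call a path *good* if $\gamma(c)>0$. This property is unchanged by similarities of $F$ and affine changes of time, so we usually take the time interval to be $[0,1]$. With $G(t,\tau)=\min(t,\tau)(1-\max(t,\tau))$, Green's formula gives

$$g(t)=\int_0^1G(t,\tau)\|c''(\tau)\|\,d\tau,\qquad \|c(t)-(1-t)c(0)-tc(1)\|\le g(t).\tag{2.1}$$

This remains valid when $c'$ is only Lipschitz. For $\gamma_0\ge0$, the inequality $\gamma(c)>\gamma_0$ is equivalent to

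$$\|c''\|(g+\gamma_0)<\|c'\|^2\quad\text{on }[0,1],\tag{2.2}$$

which is an open condition in the $C^2$ topology.

Assume (1.2) and put $S=\phi(C)$. Let $c$ be an image path of the strategy whose ends are within $d<\gamma$ of a point $z$. By (2.1), $\|c-z\|\le d+g$, so

$$\tfrac12(\|c-z\|^2)''\ge\|c'\|^2-(d+g)\|c''\|>0.\tag{2.3}$$

This is the mechanism of Chavent's uniqueness result. Taking $d=0$ shows that $\phi$ is injective. It also follows that every point at distance less than $\gamma$ from $S$ has a unique nearest point in $S$, which depends continuously on it by compactness.

Straight-line homotopies between nearby loops can therefore be projected onto $S$. Moreover, any loop can be uniformly approximated by a chain of paths of the strategy, because by (2.3) such a path stays in every ball of radius less than $\gamma$ containing its ends. We have obtained:

**Proposition 1.** *Under (1.2), $\phi$ is a homeomorphism of $C$ onto $S$. Two loops of $S$ at uniform distance less than $\gamma$ are homotopic, with fixed base point if they share one. Every loop is homotopic to a rectifiable loop.*

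## 3. Can a good path go round a ball?

We start from an arc of the unit circle, parametrised as a graph, and bend its ends inwards. Put $\mu=1/20$ and $t_1=\sqrt{1-\mu^2}$, so that $0.9987<t_1<1$. Define $c=(X,Y)$ and an auxiliary function $h$ by

$$X=t,\qquad Y=h=\sqrt{1-t^2}\qquad\text{for }|t|\le t_1.$$

For $t=t_1+\mu^2\sigma$ with $0\le\sigma\le0.7$, put

$$X=t_1+\mu^2\sigma-0.3\mu\sigma^2,\quad Y=\mu(1-t_1\sigma-0.4\sigma^2),\quad h=\mu(1-t_1\sigma-0.5\sigma^2).\tag{3.1}$$

Extend $X$ as an odd function and $Y,h$ as even functions. All three are $C^1$ and piecewise smooth, and $-h''=\|c''\|$.

On the circular part, $h\|c''\|=\|c'\|^2$. On the two end pieces, $\|c''\|=\mu^{-3}$, $h\le\mu$ and

$$\mu^2\|c'\|^2=1+(1.6t_1-1.2\mu)\sigma+\sigma^2\ge1.$$

Thus $h\|c''\|\le\|c'\|^2$ throughout. The values at $\sigma=0.7$ satisfy

$$h_*>0.055\mu,\qquad X_*=t_1-0.112\mu,\qquad 0<Y_*<0.105\mu.$$

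Since $g=h-h_*$, the infimum in (1.1) is at least $h_*>0$.

Let $\Delta$ be the open disc whose diameter joins the ends $(\pm X_*,Y_*)$. Since $X_*+Y_*<t_1$, this disc lies inside the unit disc and misses the circular part. On the right end piece, $X$ is concave and starts above $X_*$, so $X\ge X_*$. Hence that piece misses $\Delta$, as does its mirror image. Also $Y\ge Y_*$ along the whole curve.

To make $c$ of class $C^2$, replace $c''$ on $[t_1,t_1+\varepsilon]$ by the affine interpolation of its two one-sided values at $t_1$, integrate, and reflect. Neither $\|c''\|$ nor $g$ increases, and $c,c'$ change by $O(\varepsilon)$. On the right end piece $X$ stays concave and $Y$ stays decreasing. For small $\varepsilon$ the path is therefore good, and the preceding geometrical argument still applies.

After a similarity, we have a good path $P:[0,1]\to\mathbb R^2$ from $(0,0)$ to $(1,0)$. It lies in the closed upper half-plane and avoids the open disc having its chord as diameter.

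Now let $u,u'\in\mathbb R^k$, $k\ge2$, have norms at least $r$, and suppose that $[u,u']$ meets the ball $\{|u|<r\}$. In a plane through $0,u,u'$, choose orthonormal coordinates such that

$$u=(a,b),\quad u'=(a',b),\qquad 0\le b<r,\qquad a\le-\sqrt{r^2-b^2},\quad a'\ge\sqrt{r^2-b^2}.$$

A point $(X,b+Y)$ of the ball with $Y\ge0$ satisfies $X^2+Y^2<r^2-b^2$. It thus lies in the open disc with diameter $[u,u']$. So a similar copy of $P$ joins $u$ to $u'$ outside the ball.

Finally, adding components that are affine in time leaves $\|c''\|$ unchanged and does not decrease $\|c'\|$. Let $\mathcal Q$ consist of the unit segments $t\mapsto tv$ of $\mathbb R^k\times\mathbb R^{n-k}$ and the paths

$$t\mapsto(\lambda AP(t),\,tw),\qquad \lambda\ge0,\quad\lambda^2+|w|^2=1,$$

where $A:\mathbb R^2\to\mathbb R^k$ is a linear isometry. We have proved:

**Proposition 2.** *Let $2\le k\le n$. The family $\mathcal Q$ is compact in $C^2$ and consists of good paths. If $H\subset\mathbb R^{n-k}$ is convex, any two distinct points $p,p'$ of $\{|u|\ge r\}\times H$ are joined within that set by a path $p+|p'-p|\,q$ with $q\in\mathcal Q$.*

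## 4. How to make holes in a set

Call a subset of $\mathbb R^n$ *well connected* if any two distinct points are joined by a good path within it. A ball is well connected. We shall remove thin tubes from it one at a time, rounding the corners after each step.

### 4.1. Rounding corners and obtaining a uniform γ

Let $W$ be a well connected domain, possibly with a corner set $\Sigma$ having a neighbourhood diffeomorphic to $\Sigma\times[0,1)^2$. Inside the quadrant $Q=[0,\infty)^2$, fix a closed convex set $Q'$ with smooth boundary that agrees with $Q$ outside a bounded set. Then $Q'+Q\subset Q'$. Replacing $Q$ by $\varepsilon Q'$ along $\Sigma$ gives a smooth domain $W^\varepsilon$. If there are no corners, put $W^\varepsilon=W$.

Each point of $W$ is the origin of a chart in which $W$ is locally a convex cone $K$, and in which, for small $\varepsilon$, $W^\varepsilon$ is locally a convex set $K^\varepsilon$ with

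$$K^\varepsilon+K\subset K^\varepsilon.\tag{4.1}$$

Suppose that $\varepsilon_j\to0$ and that distinct points $x_j,y_j\in W^{\varepsilon_j}$ are joined there by no path with $\gamma(c)\ge1/j$. We may assume that $x_j\to x$ and $y_j\to y$.

*(i) The case $x=y$.* Join $x_j$ to $y_j$ by a segment in the chart, of length $d_j\to0$. Its image satisfies $\|c'\|\ge\alpha d_j$ and $\|c''\|\le\beta d_j^2$, with fixed $\alpha,\beta>0$. By (2.1), $\gamma(c)\ge\alpha^2/\beta-\beta d_j^2/8$, a contradiction.

*(ii) The case $x\ne y$.* Take a good path $c$ from $x$ to $y$ in $W$. Let $\Psi$ be the flow of a smooth vector field pointing strictly into $W$ across every boundary face. Replace $c(t)$ by $\Psi_{\delta t(1-t)}(c(t))$, with $\delta>0$ small. The path is still good, lies in the interior except possibly at its ends, and is transverse to the boundary there.

In the chart at $x$, replace $c(t)$ by $c(t)+\chi(t)x_j$, where $\chi$ is a fixed cut-off function equal to 1 near $t=0$. Do the same at $y$. Where a cut-off equals 1, the new path lies in $W^{\varepsilon_j}$ by (4.1). Elsewhere it does so for large $j$, being close to a compact subset of the interior of $W$. These paths converge to $c$ in $C^2$, and the openness of (2.2) gives a contradiction. Hence:

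**Proposition 3.** *For $W$ as above, there is $\gamma_0>0$ such that, for all small $\varepsilon$, any two distinct points of $W^\varepsilon$ are joined in $W^\varepsilon$ by a path with $\gamma(c)\ge\gamma_0$.*

### 4.2. Removing a tube of codimension at least two

Let $W$ be a well connected smooth domain. Let $D\subset W$ be a smoothly embedded closed disc of dimension $n-k$, with $k\ge2$. We assume that $D\cap\partial W=\partial D$ and that $D$ meets $\partial W$ at right angles. For $k=n$, $D$ is an interior point.

Extend an orthonormal normal frame of $D$ to vector fields $V_1,\dots,V_k$ on $W$ that are tangent to $\partial W$. Let $\Phi(u,w)$ be the image of $w\in D$ under the time-one flow of $\sum u_iV_i$. For small $u$ this gives tubular coordinates around $D$. Put

$$W_r=W\setminus\Phi(\{|u|<r\}\times D).$$

For small $r$, the corners of $W_r$ are of the kind considered in §4.1.

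Near a given point of $D$ we may take $w$ in $H$, where $H$ is $\mathbb R^{n-k}$ or a half-space. We choose this coordinate so that the point is the origin and $\Phi'(0)$ is an isometry.

Suppose that $r_j\to0$ and that distinct points $x_j,y_j$ are joined by no good path in $W_{r_j}$. Again let $x_j\to x$ and $y_j\to y$. The case $x=y\notin D$ is excluded as in §4.1(i). Two cases remain.

*(i) The case $x=y\in D$.* In the coordinates $(u,w)$, proposition 2 joins the two points outside the tube by a path $p_j+d_jq_j$, with $p_j\to0$, $d_j\to0$ and $q_j\in\mathcal Q$. We have

$$d_j^{-1}\big(\Phi(p_j+d_jq_j)-\Phi(p_j)\big)-\Phi'(0)q_j\longrightarrow0\quad\text{in }C^2.$$

Since $\mathcal Q$ is compact and goodness is open, $\Phi(p_j+d_jq_j)$ is good for large $j$, a contradiction.

*(ii) The case $x\ne y$.* Take a good path $c$ from $x$ to $y$ in $W$, pushed inwards as in §4.1(ii). Perturb it so that it is not tangent to $D$ at any end lying on $D$. Since $1+\dim D<n$, a further small perturbation makes it avoid $D$ for $0<t<1$.

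An end outside $D$ is moved to $x_j$ or $y_j$ as in §4.1(ii). At an end on $D$, a translation might drive the path through the tube. We therefore also rotate it, slowly on a logarithmic scale, as in the spiral mappings of John (1961). We describe this at $x$; the other end is treated in the same way.

Write $c=(u(t),w(t))$ near $t=0$, and $x_j=(u_j,w_j)$. Put

$$e=\frac{u'(0)}{|u'(0)|},\qquad \varepsilon_j=|u_j|\ge r_j,\qquad \Lambda_j=|\log\varepsilon_j|\to\infty.$$

Choose the cut-off $\chi$ with support so small that $\langle u(t),e\rangle\ge0$ on it. As $k\ge2$, there is a skew-symmetric matrix $A_j$ of norm at most $\pi$ with $\exp(A_j)e=u_j/\varepsilon_j$. Fix a smooth function $\zeta$ equal to 0 on $(-\infty,\frac12]$ and to 1 on $[1,\infty)$, and set

$$R_j(t)=\exp\left(\zeta\Big(\frac{\log t}{\log\varepsilon_j}\Big)A_j\right).$$

This rotation equals $\exp(A_j)$ for $t\le\varepsilon_j$ and the identity for $t\ge\sqrt{\varepsilon_j}$. Define $c_j$ near $t=0$ by the coordinates

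$$\Big(R_j(t)\big(u(t)+\chi(t)\varepsilon_je\big),\ \ w(t)+\chi(t)w_j\Big).\tag{4.2}$$

Then $c_j(0)=x_j$. Where $\chi=1$, the first component has norm at least $\varepsilon_j$ and the second belongs to $H$. Away from the ends, $c_j$ is close to a compact subset of $\operatorname{int}W\setminus D$. So $c_j$ lies in $W_{r_j}$ for large $j$.

It remains to check that $c_j$ is good. Let $M$ denote constants independent of $j$. On $I_j=[\varepsilon_j,\sqrt{\varepsilon_j}]$ we have

$$|R_j'|\le \frac{M}{\Lambda_jt},\qquad |R_j''|\le \frac{M}{\Lambda_jt^2},\qquad |u+\varepsilon_je|\le Mt.$$

Consequently, uniformly on $[0,\sqrt{\varepsilon_j}]$,

$$\|c_j'\|=\|c'(0)\|+o(1),\qquad \|c_j''(t)\|\le M+\frac{M}{\Lambda_jt}\mathbf 1_{I_j}(t).\tag{4.3}$$

Outside this interval and its counterpart at $y$, the first two derivatives of $c_j-c$ tend uniformly to zero.

Since $\int_{I_j}dt/(\Lambda_jt)=\frac12$, the integrals $\int_0^1\|c_j''\|$ are bounded. By (2.1), the function $g_j$ associated with $c_j$ satisfies $g_j(t)\le M\min(t,1-t)$. Hence $g_j\|c_j''\|\to0$ uniformly on the end intervals, where the speed stays away from zero.

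Furthermore, $G(t,\tau)\le\min(\tau,1-\tau)$ and (4.3) show that $g_j\to g$ uniformly. So $g_j\|c_j''\|<\|c_j'\|^2$ also holds outside the end intervals for large $j$. Thus $c_j$ is good, a contradiction. This proves:

**Proposition 4.** *For $W$ and $D$ as above, $W_r$ is well connected for all sufficiently small $r>0$.*

### 4.3. Which sets are obtained?

Suppose that attaching finitely many handles of index at least 2 to a domain $C\subset\mathbb R^n$ produces a manifold diffeomorphic to the closed ball. Write the successive stages as $C=C_0,C_1,\dots,C_N$.

The cocore of a handle of index $k$ is a disc of codimension $k$. Removing a tubular neighbourhood of it from $C_i$ and rounding the corners gives back $C_{i-1}$ up to diffeomorphism (see Kosinski 1993).

Assume that $C_i$ is diffeomorphic to a well connected domain $W$, as is the case for $i=N$. By uniqueness of collars, the diffeomorphism can be chosen so that the cocore meets $\partial W$ at right angles. Propositions 4 and 3 then show that $C_{i-1}$ is diffeomorphic to a well connected domain too. By descending induction we obtain a diffeomorphism $\phi$ of $C$ onto a well connected domain. Pulling back the paths of proposition 3 gives (1.2).

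The hypothesis on $C$ holds in three situations.

1. A plane domain is a disc with holes, and the holes are filled by 2-handles.

2. By the theorem of Fox (1948), a domain of $\mathbb R^3$ can be re-embedded in the 3-sphere so that the closure of its complement is a disjoint union of handlebodies. Each handlebody is added by 2-handles and one 3-handle. Omitting one 3-handle leaves a ball.

3. Let $X$ be a finite connected simplicial complex with $n+1\ge3$ vertices. If two non-adjacent vertices $a,b$ have a common neighbour $v$, adding the edge $ab$ and the triangle $avb$ preserves the homotopy type. Repeating this, we may assume that $X$ is a subcomplex of an $n$-simplex in $\mathbb R^n$ containing all its edges. A smooth regular neighbourhood of the simplex (Hirsch 1962) is a ball, built with one $k$-handle for each $k$-face. The handles belonging to $X$ form a domain homotopy equivalent to $X$, and all the others have index at least 2.

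**Proposition 5.** *If a domain $C\subset\mathbb R^n$ can be completed to a ball by handles of index at least 2, then (1.2) holds for some smooth embedding $\phi:C\to\mathbb R^n$ and some strategy. Such domains include all domains of $\mathbb R^2$ and $\mathbb R^3$ and, as $n$ varies, domains of every finite connected homotopy type.*

## 5. What if the time law is arclength?

The path $P$ moves at least half a chord length away from its chord. We show that no good path of constant speed can do so, and that this excludes non-contractible loops.

### 5.1. How far can a good path of constant speed stray from its chord?

Let $c:[0,L]\to F$ be a good unit-speed path from $x$ to $y$, other than a segment. Rescale so that $\max g=g(m)=1$. Put $T=c'$, $\kappa=\|c''\|$ and $\theta=-g'$. Then

$$\theta'=\kappa,\qquad\theta(m)=0,\qquad\kappa g<1,\qquad \angle(T(s),T(s'))\le|\theta(s)-\theta(s')|.\tag{5.1}$$

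Integration by parts gives $\int\theta^2=\int\kappa g\le L$. Projecting on $T(m)$, we obtain

$$\|y-x\|\ge\int_0^L(1-\theta^2/2)\,ds\ge L/2.\tag{5.2}$$

Next, $(ge^{\theta^2/2})'=\theta e^{\theta^2/2}(\kappa g-1)$, so $ge^{\theta^2/2}$ is largest at $m$. Hence

$$|\theta|\le\sqrt{2\log(1/g)}.\tag{5.3}$$

The model for this inequality is the plane spiral with tangent angle $\theta\in[-N,N]$ and radius of curvature $e^{-\theta^2/2}$. For that curve $g=e^{-\theta^2/2}-e^{-N^2/2}$, so it is good. As $N\to\infty$ its length-to-chord ratio tends to $\sqrt e>\pi/2$.

Let $f$ be continuous on $[0,\infty)$ with $f(0)\ge0$, and suppose that, for some $b,\ell>0$,

$$f(t)/t\ \text{ is nonincreasing on }(0,b],\qquad f(t)\ge-\ell t\ \text{ for }t\ge b.\tag{5.4}$$

The function $q$ equal to $f(t)/t$ on $(0,b]$ and to $-\ell$ beyond is nonincreasing, and $f(t)\ge tq(t)$. Let $I$ be either $[0,m]$ or $[m,L]$. Discard the part of $I$ where $\theta=0$, use $g$ as the variable on the rest, and apply (5.3):

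$$\int_If(|\theta|)\,ds\ge\int_0^1q\big(\sqrt{2\log(1/g)}\big)\,dg=\int_0^bf(t)e^{-t^2/2}\,dt-\ell e^{-b^2/2}=:B.\tag{5.5}$$

Write $\operatorname{Cos}t=\cos\min(t,\pi)$ and $\delta=0.01$. We use three functions.

| $f(t)$ | $b$ | $\ell$ | bound on $B$ |
|---|---|---|---|
| $f_1=\sqrt2\operatorname{Cos}(t+\delta+\pi/4)$ | 1.8 | 0.68 | $B_1>0.003$ |
| $f_2=\operatorname{Cos}t$ | 2 | 0.34 | $B_2>0.752$ |
| $f_3=\operatorname{Cos}t-2\sin\min\{(t-\delta)_+,\pi/2\}$ | 1.4 | 1.29 | $B_3>-0.747$ |

We first check (5.4). Where no truncation is active, $f_i=-A\sin(t-\alpha)$, with $(A^2,\alpha)$ equal respectively to

$$(2,\ \pi/4-\delta),\qquad(1,\ \pi/2),\qquad(5+4\sin\delta,\ 0.4716\ldots).$$

On $[0,\alpha]$ we have $f\ge0$ and $f'\le0$, so $tf'-f\le0$. On $[\alpha,b]$ the function $tf'-f$ increases, and its value at $b$ is less than $-0.08$ in each case. This gives the first condition.

On $[\alpha,\alpha+\pi/2]$, the minimum of $\ell t-A\sin(t-\alpha)$ is

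$$\ell\big(\alpha+\arccos(\ell/A)\big)-\sqrt{A^2-\ell^2},$$

which exceeds $0.007$ in each case. Beyond the sinusoidal range, $f'\ge-\ell$. This gives the second condition.

For the last column, put $U(b)+iV(b)=\int_0^be^{it-t^2/2}\,dt$. Termwise integration of the Taylor series gives, to within $10^{-4}$,

$$U(1.4)=0.8100,\quad V(1.4)=0.5440,\quad U(1.8)=0.8091,\quad V(1.8)=0.6556,\quad U(2)=0.7986.$$

The tabulated bounds follow from

$$\begin{aligned}
B_1&=(\cos\delta-\sin\delta)U(1.8)-(\cos\delta+\sin\delta)V(1.8)-0.68e^{-1.62},\\
B_2&=U(2)-0.34e^{-2},\\
B_3&\ge(1+2\sin\delta)U(1.4)-2\cos\delta\,V(1.4)-\delta^2-1.29e^{-0.98}.
\end{aligned}$$

The term $\delta^2$ accounts for the truncation on $[0,\delta]$.

Now let $c(s_0)$ be a point of the path at maximal distance $\eta>0$ from the segment $[x,y]$. Reversing the path if necessary, assume $s_0\ge m$. Let $\nu$ be the unit vector pointing to $c(s_0)$ from its nearest point on the segment. Then

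$$T(s_0)\perp\nu,\qquad\langle c(s_0)-x,\nu\rangle\ge\eta,\qquad\langle c(s_0)-y,\nu\rangle\ge\eta.$$

With $\psi(s)=\angle(T(s),T(s_0))$, we have $|\langle T,\nu\rangle|\le\sin\psi$, and so

$$\eta\le\int_0^{s_0}\sin\psi\,ds,\qquad\eta\le\int_{s_0}^L\sin\psi\,ds.\tag{5.6}$$

*(i) If $\theta(s_0)\le\delta$,* then $\psi\le|\theta|+\delta$. Projecting the chord on $T(s_0)$ gives

$$\|y-x\|-2\eta\ge\int_0^L(\cos\psi-\sin\psi)\,ds\ge\int_0^Lf_1(|\theta|)\,ds\ge2B_1>0.005.$$

*(ii) If $\theta(s_0)>\delta$,* then $\psi\le\theta-\delta$ on $[s_0,L]$. Projecting the chord on $T(m)$ and using the second inequality of (5.6) gives

$$\|y-x\|-2\eta\ge\int_0^mf_2(|\theta|)\,ds+\int_m^Lf_3(\theta)\,ds\ge B_2+B_3>0.005.$$

By (2.1), $\eta\le\max g=1$. In both cases, therefore, $\|y-x\|\ge2.005\,\eta$. Together with (5.2), this proves:

**Proposition 6.** *A good path of constant speed from $x$ to $y$ has length at most $2\|y-x\|$ and stays within $\|y-x\|/2.005$ of the segment $[x,y]$.*

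### 5.2. Why does this exclude non-contractible loops?

Assume that (1.2) holds with image paths of constant speed, defined on $[0,1]$. Add the constant maps into $S$, and let $\mathcal P$ be the uniform closure of the resulting family. Each member of $\mathcal P$ satisfies the distance bound of proposition 6 and has Lipschitz constant at most twice its chord. So $\mathcal P$ is compact, and its members with equal ends are constant.

Call a pair of points of $S$ *ambiguous* if it is joined by two members of $\mathcal P$ that are not homotopic in $S$ with fixed ends. By compactness and proposition 1, the ambiguous pairs form a closed set, which is disjoint from the diagonal.

An unambiguous pair $(u,v)$ determines a homotopy class $[u\to v]$. These classes vary continuously: when unambiguous pairs converge to an unambiguous pair, the members of $\mathcal P$ joining them subconverge uniformly to a member joining the limit, and proposition 1 applies.

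Suppose that ambiguous pairs exist. Choose one, $(x,y)$, with $d=\|y-x\|>0$ minimal, and let $c_1,c_2\in\mathcal P$ be non-homotopic curves from $x$ to $y$. On the set

$$\Omega=\{(s,t)\in[0,1]^2:\ \|c_1(s)-c_2(t)\|<d\},$$

the class

$$\omega(s,t)=c_1|_{[0,s]}\cdot[c_1(s)\to c_2(t)]\cdot(c_2|_{[0,t]})^{-1}\in\pi_1(S,x)$$

is well defined and locally constant. It is trivial at $(0,0)$ and nontrivial at $(1,1)$.

Let $\xi_i(t)\in[0,d]$ be the distance from $x$ of the projection of $c_i(t)$ on $[x,y]$. Approximate $\xi_i$ to within $d/1000$ by a piecewise affine function $\tilde\xi_i:[0,1]\to[0,d]$ going from $0$ to $d$ and having no constant piece. The mountain-climbing theorem (Homma 1952) states that two such functions admit a continuous curve $(s,t)$ from $(0,0)$ to $(1,1)$ along which $\tilde\xi_1(s)=\tilde\xi_2(t)$. On this curve

$$\|c_1(s)-c_2(t)\|\le\frac{2d}{2.005}+\frac{2d}{1000}<d.$$

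The curve thus lies in $\Omega$, so $\omega(0,0)=\omega(1,1)$, a contradiction.

Hence no pair is ambiguous. For any loop $p$ of $S$, the class $p|_{[0,t]}\cdot[p(t)\to p(0)]$ is then independent of $t$. It is trivial at $t=0$ and is the class of $p$ at $t=1$. We have proved:

**Proposition 7.** *If $C$ is compact and (1.2) holds for a strategy whose image paths have constant speed, then $C$ is simply connected.*

## 6. What if the paths have minimum length?

We first consider a closed unit-speed $C^2$ curve $c:\mathbb R/L\mathbb Z\to F$, with curvature $\kappa$. Suppose that, for some $\gamma_0>0$,

$$\text{of the two arcs cut out by any two distinct parameter values, one has a time law with }\gamma\ge\gamma_0.\tag{6.1}$$

We shall derive a contradiction.

The majorisation theorem of Reshetnyak (1968) provides a closed convex plane curve $\bar c$, of unit speed and length $L$, such that

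$$|\bar c(s)-\bar c(s')|\ge\|c(s)-c(s')\|\quad\text{for all }s,s'.\tag{6.2}$$

We need to compare the curvatures. A general result of this kind is due to Ghomi and Stavroulakis (2026, theorem 5.1), and here a direct argument is short. For any unit-speed curve,

$$4\varepsilon^2-\|c(s+\varepsilon)-c(s-\varepsilon)\|^2=\tfrac12\iint_{[s-\varepsilon,s+\varepsilon]^2}\|c'(a)-c'(b)\|^2\,da\,db.\tag{6.3}$$

For our curve $c$ this is $O(\varepsilon^4)$, uniformly in $s$. By (6.2) and the parallelogram law, $|\bar c(s+\varepsilon)-2\bar c(s)+\bar c(s-\varepsilon)|^2$ is bounded by the same quantity. Thus $\bar c'$ is Lipschitz, and in particular $\bar c$ is not a doubly covered segment. Wherever a second derivative exists, (6.3) equals $\frac43\kappa^2\varepsilon^4+o(\varepsilon^4)$. Applying this to both curves gives $\bar\kappa\le\kappa$ almost everywhere.

Let $w(\nu)$ be the width of $\bar c$ in the direction of a unit vector $\nu$. For all but countably many $\nu$, the functions $\langle\bar c,\pm\nu\rangle$ have unique maximum points $s_{\pm\nu}$. Put $\rho(\nu)=1/\kappa(s_\nu)\in(0,\infty]$.

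For $0<\lambda<w(\nu)$, the line orthogonal to $\nu$ at depth $\lambda$ below $\bar c(s_\nu)$ cuts $\bar c$ into two arcs. Suppose that the arc provided by (6.1) is the one containing $s_\nu$, and let $s(t)$ be its time law. Almost everywhere,

$$\|(c\circ s)''\|^2=s''^2+s'^4\kappa^2\ge|(\bar c\circ s)''|^2.$$

Applying (2.1) to $\bar c\circ s$, we find that the function $g$ of $c\circ s$ is at least $\lambda$ when $s(t)=s_\nu$. At that time the quotient in (1.1) is at most $\rho(\nu)$. The other arc is treated in the same way. So, for every $\lambda\in(0,w(\nu))$,

$$\rho(\nu)\ge\lambda+\gamma_0\quad\text{or}\quad\rho(-\nu)\ge w(\nu)-\lambda+\gamma_0.$$

It follows that

$$\rho(\nu)+\rho(-\nu)\ge w(\nu)+\gamma_0,$$

since otherwise some $\lambda$ would violate both inequalities. Integrating over the unit circle and using Cauchy's formula $\int w=2L$, we obtain $\int\rho\ge L+\pi\gamma_0$.

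On the other hand, the normal angle of $\bar c$ is a nondecreasing Lipschitz function of $s$ with derivative $\bar\kappa$. Hence

$$\int\rho=\int_{\{\bar\kappa>0\}}\frac{\bar\kappa}{\kappa}\,ds\le L.$$

This contradiction proves:

**Proposition 8.** *No closed regular $C^2$ curve in a Hilbert space satisfies (6.1).*

Now assume (1.2), and suppose that $S$ is not simply connected. By proposition 1 and the Arzelà–Ascoli theorem, $S$ contains a shortest non-contractible loop, of length $L>0$.

Every arc of this loop of length at most $L/2$ has minimum length between its ends. Otherwise a shortcut would split the loop into two shorter loops, one of them non-contractible. If all these arcs have time laws with $\gamma(c)\ge\gamma_0$, the loop is $C^2$ in arclength and satisfies (6.1). Proposition 8 therefore gives:

**Proposition 9.** *Let $C$ be compact and let (1.2) hold. Suppose that, for some $\gamma_0>0$, every minimum-length curve between distinct points of $\phi(C)$ can be parametrised as a path with $\gamma(c)\ge\gamma_0$. Then $C$ is simply connected.*

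We can now settle the example (1.3). Note that restricting a path to a subinterval does not increase $g$, and so does not decrease $\gamma(c)$.

For $r=1$, every path contains one of the two arcs between its ends, so proposition 8 rules out all strategies. For small $r$, propositions 3 and 4, applied to the unit disc and its centre, give a strategy with $\gamma>0$.

By proposition 7, no constant-speed strategy achieves this. Nor does any minimum-length strategy, whatever its time laws. Indeed it joins opposite points of the inner circle by a semicircle, and a good time law on that semicircle would give (6.1) for the inner circle, by rotation and restriction.

## 7. Conclusion

When the mapping, the paths and their time laws are all free, the condition $\gamma>0$ is compatible with every finite connected homotopy type. For a compact parameter set, requiring constant speed, or requiring the condition along all minimum-length image paths, forces simple connectivity. The choice of time law can therefore decide whether the condition applies to a problem at all.

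Our construction uses widely separated scales and gives no useful numerical value of $\gamma$. We have not determined whether constant speed also restricts the higher homotopy groups.
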